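# The Le Cam Cost of a Partition at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information projections of a reference law onto parameter-indexed moment restrictions form a parametric family, and a finite partition replaces this family by a multinomial one. We determine the Le Cam distance between the two experiments for bounded moment functions. If the partition loses Fisher information $\varepsilon$ per observation, the distance lies between $c\varepsilon$ and $C(\varepsilon+\sqrt{\varepsilon/n})$ for every sample size $n$ and every partition. The second term cannot be improved in general. When $\varepsilon\to0$ and $n\varepsilon\to\infty$ we find the exact constant: for a scalar parameter, the distance is asymptotic to $(2\pi e)^{-1/2}$ times the largest fraction of information lost. Projection and partitioning do not commute, but the two orders give experiments whose distance is at most of the order of the squared cell width, uniformly in $n$. The upper bounds rest on a method for simulating any smooth side experiment from a sample.

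## 1 Introduction

Conditioning a large sample from a reference law $Q$ on its empirical moments makes a selected block behave like a sample from an information projection (Csiszár, 1984). When the moment target depends on a parameter, the projections $P_\theta^*$ form a statistical model. Polson and Zantedeschi (2025) develop this construction on a finite partition, which they call a chart. They bound the Le Cam distance between $n$ observations and their $n$ cell labels by $O(n\omega_r)$, where $\omega_r$ is the oscillation of the moment map within cells.

That bound becomes vacuous as data accumulate. We ask how the cost of a chart really depends on the sample size, and which feature of the chart determines it.

The answer is governed by the Fisher information $\varepsilon_r$ lost in one observation, which is $O(\omega_r^2)$. For every chart and every $n$,

$$c\,\varepsilon_r\le\Delta(\mathcal E_n,\mathcal E_{n,r})\le C\big(\varepsilon_r+\sqrt{\varepsilon_r/n}\big)$$

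(Theorem 1). The reference law may be atomic or singular, and the cells may have any shape. The cost can even fall with the sample size, from nearly $\sqrt{\varepsilon_r}$ at $n=1$ to order $\varepsilon_r$ (Proposition 1). For $n\varepsilon_r\to\infty$ we identify its leading constant (Theorem 2).

The chart carries a second model, obtained by partitioning $Q$ first and projecting afterwards. This is the model behind the induced conditional likelihood of Polson and Zantedeschi. On a fixed chart its product laws typically become singular to the true laws of the labels. Nevertheless the two experiments stay within $O(\omega_r^2)$ for all $n$ (Theorem 4). This follows from a general stability theorem for product experiments (Theorem 3), which also determines how many cells a given accuracy requires (Theorem 5).

The loss of Fisher information under grouping is classical (Fisher, 1922; Lindley, 1950). Approximation of product experiments by multinomial ones goes back to Müller (1979), and we claim no priority for the qualitative principle that a fine grouping remains adequate in large parametric samples. Quantitatively, Hellinger tensorization gives $O(\sqrt{n\varepsilon_r})$, and the bounds obtained from interpolating kernels also carry a factor $\sqrt n$ (Carter, 2002; Mariucci, 2015). Filling the cells from an estimated law, as suggested by the sample-splitting arguments of Le Cam (1974) and Nussbaum (1996), gives $O(\sqrt{\varepsilon_r})$. This is the square root of the true large-sample order.

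The work closest to ours in method concerns additional observations. Following Helgeland (1982), Mammen (1986) showed that $N$ further copies of an observation change an experiment of size $n$ by $O(N/n)$. Axelrod et al. (2022) study this problem as sample amplification. We extend Mammen's bound to additional data of an unrelated kind, which may be worth far less than one observation. The positions of the observations within their cells are data of this kind.

Section 2 defines the experiments, and §3 compares the sample with its labels. Section 4 treats the projected chart model, §5 treats partition size, and §6 discusses scope. The longer proofs are in the Appendix.

## 2 The Comparison Problem

### 2.1 Projected Family

Let $Q$ be a probability measure on $(\mathcal X,\mathcal A)$, let $h:\mathcal X\to\mathbb R^d$ be measurable, and put $\psi(\lambda)=\log\int e^{\lambda^\top h}\,dQ$.

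**Assumption 1.** The map $h$ is bounded and $\operatorname{Cov}_Q h$ is nonsingular. The set $\Theta$ is a compact convex subset of a Euclidean space, with nonempty interior. The target $\alpha$ takes values in $\nabla\psi(\mathbb R^d)$ and is $C^2$ near $\Theta$. On $\Theta$ it is injective and has injective derivative.

Boundedness of $h$ is already implied by the existence of a finite chart with $\omega_r<\infty$. The Kullback–Leibler projection of $Q$ onto $\{P:\int h\,dP=\alpha(\theta)\}$ is

$$dP_\theta^*=\exp\{\lambda(\theta)^\top h-\psi(\lambda(\theta))\}\,dQ,\qquad\nabla\psi(\lambda(\theta))=\alpha(\theta)$$

(Csiszár, 1975). The map $\lambda$ is $C^2$, and $\|\lambda(\theta)-\lambda(\theta')\|\asymp\|\theta-\theta'\|$. We write $I_\theta$ for the Fisher information. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the model. They never depend on the sample size or the chart.

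### 2.2 Charts and Experiments

A chart $\Pi_r$ is a measurable partition into cells $A_1,\dots,A_{k_r}$ with masses $q_{r,j}=Q(A_j)>0$. Different charts need not be nested. Let $Z$ be the label of the cell containing $X$, and set

$$h_r(j)=E_Q(h\mid A_j),\qquad\sigma_r^2=E_Q\|h(X)-h_r(Z)\|^2\le\omega_r^2 .$$

Let $p_{\theta,r}$ be the law of $Z$ under $P_\theta^*$. Let $p_{\theta,r}^*$ be the projection of $q_r$ onto $\{p:\sum_jp_jh_r(j)=\alpha(\theta)\}$. The ambient, discretized and induced experiments are

$$\mathcal E_n=\{(P_\theta^*)^{\otimes n}\},\qquad\mathcal E_{n,r}=\{p_{\theta,r}^{\otimes n}\},\qquad\mathcal E_{n,r}^*=\{(p_{\theta,r}^*)^{\otimes n}\}.$$

The deficiency is $\delta(\{F_\theta\},\{F'_\theta\})=\inf_K\sup_\theta\operatorname{TV}(F_\theta K,F'_\theta)$, where $K$ ranges over Markov kernels and $\operatorname{TV}$ is half the $L^1$ distance. The Le Cam distance $\Delta$ is the larger of the two deficiencies. It bounds the difference of Bayes risks for every prior and every loss with values in $[0,1]$. Since $\delta(\mathcal E_n,\mathcal E_{n,r})=0$, the task is to reconstruct the sample from its labels.

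### 2.3 Information Loss

The Fisher information of $p_{\theta,r}$ is $I_\theta-W_{\theta,r}$, where

$$W_{\theta,r}=E_\theta\operatorname{Cov}_\theta\{\dot\lambda(\theta)^\top h(X)\mid Z\}.$$

We put $\varepsilon_r=\max_\theta\operatorname{tr}W_{\theta,r}$.

Let $\mathcal V$ be the span of the vectors $\lambda(\theta)-\lambda(\theta')$, let $\bar h$ be the orthogonal projection of $h$ onto $\mathcal V$, and put $v(j)=\operatorname{tr}\operatorname{Cov}_Q(\bar h\mid A_j)$. The density of $P_\theta^*(\cdot\mid A_j)$ with respect to $Q(\cdot\mid A_j)$ lies in $[c,C]$, so variances under these two laws are comparable. Finitely many columns of the matrices $\dot\lambda(\theta)$ form a basis of $\mathcal V$. Hence, uniformly in $\theta$,

$$E_\theta v(Z)\asymp\varepsilon_r,\qquad 0\le v\le C.\tag{1}$$

In particular $\varepsilon_r\le C\sigma_r^2$, and $\varepsilon_r\asymp\sigma_r^2$ when $\mathcal V=\mathbb R^d$.

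## 3 Reconstruction from Cell Labels

### 3.1 Simulating Side Information

**Definition 1 (Regular families and side experiments).** A family $\{F_\theta:\theta\in\Theta\}$ is *smooth* if it has densities $f_\theta$ with respect to a probability measure, twice continuously differentiable in $\theta$, with $f_\theta$, $1/f_\theta$, $\nabla f_\theta$ and $\nabla^2f_\theta$ bounded. It is *regular* if, in addition, some bounded $\mathbb R^d$-valued statistic $H$ satisfies

$$\|E_\theta H-E_{\theta'}H\|\ge c\|\theta-\theta'\|.$$

A smooth family $\{G_\theta\}$, with densities $g_\theta$ and scores $S_\theta$, is a *side experiment of size $V$* if, for all $\theta$,

$$E_\theta\|S_\theta\|^2\le V,\qquad\int\|\nabla^2g_\theta\|\le\sqrt V+V.$$

For example, $N\ge1$ independent observations from smooth families with common bounds form a side experiment of size $CN$. In a regular family the Fisher information is bounded below, by the Cauchy–Schwarz inequality. Matching the sample mean of $H$ by minimum distance gives an estimator $t\in\Theta$ from $m$ observations with

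$$E_\theta\|t-\theta\|^a\le Cm^{-a/2}\qquad(1\le a\le4).\tag{2}$$

Given labels $z=(z_1,\dots,z_b)$, the hidden observations have law $G_\theta^z=\bigotimes_iP_\theta^*(\cdot\mid A_{z_i})$.

**Lemma 1 (Hidden observations).** *The family $\{G_\theta^z\}$ is a side experiment of size $C\sum_iv(z_i)$. The family $\{P_\theta^*\}$ is regular. There is $\varepsilon_0>0$ such that $\{p_{\theta,r}\}$ is regular, with bounds independent of the chart, whenever $\varepsilon_r\le\varepsilon_0$.*

The proof is in §A1. The next lemma is our main tool.

**Lemma 2 (Cost of side information).** *If $\mathcal F$ is regular and $\mathcal G$ is a side experiment of size $V$, then for every $n\ge1$,*

$$\delta(\mathcal F^{\otimes n},\mathcal F^{\otimes n}\otimes\mathcal G)\le C\,\frac{\sqrt V+V}{n}.$$

*The constant depends only on $d$, $\Theta$ and the regularity bounds of $\mathcal F$.*

We draw two candidates from an estimate of $G_\theta$ and choose between them with a coin whose bias cancels the estimation error to first order. The coin uses a few observations, which are replaced.

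*Proof.* For $n\le3$, append a draw from a fixed $G_{\theta_0}$. Integrating the score along a segment bounds the error by $C\sqrt V$. Assume now that $n\ge4$.

*Step 1: fresh observations.* We recall the insertion argument for Mammen's bound (see also Axelrod et al., 2022). Split $m\ge2$ observations into two nearly equal parts, and compute $t$ from the first. Insert a draw from $F_t$ at a uniform position among the $m_1$ observations of the second part. Given the first part, the enlarged second part has density

$$\frac1{m_1+1}\sum_i\frac{f_t(x_i)}{f_\theta(x_i)}$$

with respect to $F_\theta^{\otimes(m_1+1)}$. Its variance is at most $C\|t-\theta\|^2/m$, so by (2) the error is at most $C/m$. Iterating,

$$\delta(\mathcal F^{\otimes m},\mathcal F^{\otimes(m+N)})\le CN/m.\tag{3}$$

*Step 2: a coin.* Fix $t\in\Theta$ and a vector $D$. We construct a sign $s$ from a random number $N$ of fresh observations, with $N$ chosen before they are seen, such that

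$$EN\le C(\|D\|+\|D\|^2),\qquad|E_\theta s-D^\top(\theta-t)|\le C\,(EN)\,\|\theta-t\|^2.\tag{4}$$

For fixed $N\ge1$, let $U$ be the score at $t$ of $N$ observations. Then $E_tUU^\top\succeq cN\,\mathrm{Id}$ and $E_t\|U\|^4\le CN^2$. Let $\widetilde U$ be $U\mathbf 1\{\|U\|\le K\sqrt N\}$ minus its mean under $t$. For a large constant $K$, the matrix $A=E_t\widetilde UU^\top$ satisfies $A\succeq(c/2)N\,\mathrm{Id}$.

For a vector $a$, the statistic $\chi_a=a^\top A^{-1}\widetilde U$ therefore obeys $|\chi_a|\le C_0\|a\|/\sqrt N$. The function $\theta\mapsto E_\theta\chi_a$ vanishes at $t$ and has gradient $a$ there. If $|\chi_a|\le1$, its Hessian is bounded by $CN$.

If $C_0\|D\|\ge1$, take $N=\lceil C_0^2\|D\|^2\rceil$ and draw $s$ with conditional mean $\chi_D$. Otherwise, with probability $C_0\|D\|$ take $N=1$ and conditional mean $\chi_{D/(C_0\|D\|)}$, and with the remaining probability take $N=0$ and a fair sign. Taylor's theorem gives (4).

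*Step 3: the choice.* Compute $t$ from the first half of the sample. Draw $Y_+,Y_-$ independently from $G_t$, put $D=S_t(Y_+)-S_t(Y_-)$, toss the coin, and append $Y_s$ to the sample. Given $t$, we have $EN\le C(\sqrt V+V)$.

Suppose first that the coin uses new independent observations. Condition on the sample. For a test function $|u|\le1$,

$$\begin{aligned}
Eu(Y_s)&=\int u\,dG_t+\tfrac12E\big[\{u(Y_+)-u(Y_-)\}s\big]\\
&=\int u\,\{1+(\theta-t)^\top S_t\}\,dG_t+O\{(\sqrt V+V)\|\theta-t\|^2\}.
\end{aligned}$$

By Taylor's theorem and Definition 1, $\int u\,dG_\theta$ has the same expansion. Hence (2) bounds the error by $C(\sqrt V+V)/n$.

Finally, obtain the $N$ extra observations from the second half of the sample by (3). That half is independent of the first half and of $(Y_+,Y_-,N)$, so the additional error is at most $C\,EN/n$. ∎

### 3.2 Main Results

**Theorem 1 (Cost of a chart).** *Under Assumption 1, for every chart and every $n\ge1$,*

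$$c\,\varepsilon_r\le\Delta(\mathcal E_n,\mathcal E_{n,r})\le C\Big(\varepsilon_r+\sqrt{\frac{\varepsilon_r}{n}}\Big).$$

*Proof.* The lower bound is proved in §A2. For the upper bound we may assume $\varepsilon_r\le\varepsilon_0$. If $n=1$, fill the cell from a fixed $G_{\theta_0}^z$. By Lemma 1 and (1), the error is at most $C\sqrt{\varepsilon_r}$.

If $n\ge2$, split the labels into two nearly equal groups and condition on the labels $z$ of the first. Apply Lemma 2 with the second group as the sample and $\{G_\theta^z\}$ as the side experiment. By Lemma 1, (1) and Jensen's inequality, this reconstructs the first group at expected cost $C(\sqrt{n\varepsilon_r}+n\varepsilon_r)/n$.

Now reconstruct the second group in the same way, with the full observations of the first as the sample. The triangle inequality for deficiencies completes the proof. ∎

Thus the distance has exact order $\varepsilon_r$ once $n\varepsilon_r\ge1$. Along any sequence of charts and sample sizes, it vanishes if and only if $\varepsilon_r\to0$. In smaller samples the second term is needed, even for a single model.

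**Proposition 1 (Necessity of the second term).** *Let $\varrho$ be any positive function with $\varrho(x)\to0$ as $x\downarrow0$. There are a model satisfying Assumption 1 and a refining sequence of charts, with $\omega_r\to0$ and $\varepsilon_r>0$, such that*

$$\Delta(\mathcal E_n,\mathcal E_{n,r})\ge\varrho(\varepsilon_r)\sqrt{\varepsilon_r/n}\qquad\text{for all }n\text{ and }r.$$

In the example (§A3) the labels can leave a test exactly tied, and hidden information then has first-order value. Mammen (1986) found a related effect for additional binomial observations.

To state the leading constant, define a norm on symmetric matrices by

$$\gamma_\theta(W)=\tfrac14E\big|\zeta^\top W\zeta-\operatorname{tr}(WI_\theta^{-1})\big|,\qquad\zeta\sim N(0,I_\theta^{-1}).$$

Put $\Gamma_r=\max_\theta\gamma_\theta(W_{\theta,r})$. This quantity does not depend on the parametrization, and $\Gamma_r\asymp\varepsilon_r$.

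**Theorem 2 (Exact constant).** *Under Assumption 1, along any sequence of charts and sample sizes with $\varepsilon_r\to0$ and $n\varepsilon_r\to\infty$,*

$$\Delta(\mathcal E_n,\mathcal E_{n,r})\sim\Gamma_r.$$

*For a scalar parameter,*

$$\Delta(\mathcal E_n,\mathcal E_{n,r})\sim\frac1{\sqrt{2\pi e}}\,\max_\theta\frac{W_{\theta,r}}{I_\theta}.$$

*Proof.* The upper bound (§A4) reconstructs the sample in blocks. For each block, one kernel jointly selects the hidden observations and a few other observations to be deleted. Its leading error is a degenerate quadratic statistic, which produces $\gamma_\theta$. The lower bound (§A5) transfers nearly extremal decision problems from the Gaussian shift. The scalar formula follows from $E|N(0,1)^2-1|=4(2\pi e)^{-1/2}$. ∎

**Remark 1 (Scale of the approximation).** The distance in Theorem 2 may be only slightly larger than $1/n$. It therefore cannot be read off from Gaussian approximations of the two experiments with errors $o(1)$, or even $O(n^{-1/2})$.

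## 4 Projection versus Partitioning

### 4.1 Stability of Product Experiments

Products of two nearby laws eventually become singular. Products of two nearby regular families remain close as experiments.

**Theorem 3 (Stability at all sample sizes).** *Let $\mathcal F$ be regular and $\mathcal F'$ smooth, with densities $f_\theta,f'_\theta$ relative to the same probability measure $\nu$. Suppose that*

$$\|\nabla_\theta^a(f'_\theta-f_\theta)(x)\|\le\rho(x)\qquad(a=0,1,2;\ \theta\in\Theta).$$

*Then*

$$\sup_n\Delta(\mathcal F^{\otimes n},\mathcal F'^{\otimes n})\le C\int\rho\,d\nu,$$

*where $C$ depends only on $d$, $\Theta$ and the bounds in Definition 1.*

*Proof.* We may assume that $\bar\rho=\int\rho\,d\nu$ is positive and small. The means of $H$ in the two families differ by a function with gradient $O(\bar\rho)$. Hence $\mathcal F'$ is also regular, and by symmetry it suffices to bound one deficiency.

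Choose $C_1$ with $C_1f_\theta\ge2$. Mark each observation $x$ with probability $\pi(x)=\min\{1,C_1\rho(x)\}$, and define the residual density

$$e_\theta=f'_\theta-(1-\pi)f_\theta.$$

Considering separately the sets $\{\pi<1\}$ and $\{\pi=1\}$ gives $c\pi\le e_\theta\le C\pi$ and $\|\nabla^ae_\theta\|\le C\pi$ for $a\le2$. The normalized residual laws are therefore smooth relative to $\pi\nu/\int\pi\,d\nu$, with uniform bounds. Also $\int e_\theta\,d\nu=\int\pi f_\theta\,d\nu$. Replacing each marked observation by an independent residual draw would thus produce exactly $F_\theta'^{\otimes n}$.

Condition on the marks, and let $M$ be their number. The unmarked observations are independent, with density proportional to $(1-\pi)f_\theta$. This family is smooth relative to the normalization of $(1-\pi)\nu$. It is regular, because the mean of $H$ again changes by a function with gradient $O(\bar\rho)$.

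For $1\le M\le n/2$, Lemma 2 simulates the $M$ residual draws from the unmarked observations at cost $CM/n$. For $M=0$ or $M>n/2$ the same bound is trivial. Finally, $E_\theta M\le Cn\bar\rho$. ∎

### 4.2 The Induced Chart Model

**Theorem 4 (Commutation as experiments).** *Under Assumption 1 there is $\sigma_0>0$ such that, whenever $\sigma_r\le\sigma_0$, the projections $p_{\theta,r}^*$ exist for all $\theta$ and*

$$\sup_n\Delta(\mathcal E_{n,r},\mathcal E_{n,r}^*)\le C\sigma_r^2.$$

*Consequently $\Delta(\mathcal E_n,\mathcal E_{n,r}^*)\le C(\sigma_r^2+\sigma_r/\sqrt n)$.*

*Proof.* Put $s(j)=E_Q\{\|h-h_r(j)\|^2\mid A_j\}$. Since $h_r(j)$ is a conditional mean, Taylor's theorem gives

$$|E_Q\{\varphi(h)\mid A_j\}-\varphi(h_r(j))|\le C_\varphi\,s(j),\tag{5}$$

where $C_\varphi$ bounds the Hessian of $\varphi$ on the convex hull of the range of $h$.

Apply (5) to $y\mapsto e^{\lambda^\top y}$ and its derivatives in $\lambda$. On a fixed ball containing $\lambda(\Theta)$ in its interior, $\psi_r(\lambda)=\log\sum_jq_{r,j}e^{\lambda^\top h_r(j)}$ differs from $\psi$ by $O(\sigma_r^2)$ in $C^3$.

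The Hessian of $\psi$ is bounded below on this ball. For small $\sigma_r$, the equation $\nabla\psi_r(\lambda_r(\theta))=\alpha(\theta)$ therefore has a unique solution, within $C\sigma_r^2$ of $\lambda(\theta)$. The corresponding tilt of $q_r$ is $p_{\theta,r}^*$. Differentiating the equation twice gives $\lambda_r-\lambda=O(\sigma_r^2)$ in $C^2(\Theta)$.

Relative to $q_r$, the two chart families have densities

$$E_Q\{e^{\lambda^\top h-\psi(\lambda)}\mid A_j\}\qquad\text{and}\qquad e^{\lambda_r^\top h_r(j)-\psi_r(\lambda_r)}.$$

By (5), these differ by at most $C\{s(j)+\sigma_r^2\}$ in $C^2(\Theta)$. Lemma 1 and Theorem 3 give the first claim, and Theorem 1 gives the second. ∎

**Remark 2 (The order is exact).** Suppose $\alpha(\theta)=\theta$ and $\theta_0=E_Qh$ is interior. Put $\Omega=\operatorname{Cov}_Qh$ and $\Omega_r=\operatorname{Cov}_Qh_r$, so that $\operatorname{tr}(\Omega-\Omega_r)=\sigma_r^2$. At $\theta_0$ the discretized, ambient and induced informations are

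$$\Omega^{-1}\Omega_r\Omega^{-1}\preceq\Omega^{-1}\preceq\Omega_r^{-1}.$$

Test $\theta_0$ against $\theta_0+u/\sqrt n$, for a suitable unit vector $u$. The limiting Gaussian risks show that $\liminf_n\Delta(\mathcal E_{n,r},\mathcal E_{n,r}^*)\ge c\sigma_r^2$. If $\sigma_r>0$ the two chart families differ, so the worst-case error of the identity kernel tends to one.

### 4.3 Conditioned Blocks

Condition $n$ independent labels with law $q_r$ on the event $\|n^{-1}\sum_ih_r(Z_i)-\alpha(\theta)\|\le\eta$, and let $\mu_{n,m}^{(\theta,r)}$ be the law of the first $m$. Polson and Zantedeschi (2025, Corollary 1) recover the ambient predictive law along some sequence of charts, and note that their bounds do not give a corresponding statement for experiments. We obtain one with no restriction on the speed of refinement.

**Corollary 1 (Joint regime).** *If $\sigma_r\le\sigma_0$, $1\le m\le n$ and $\eta\ge2\|h\|_\infty n^{-1/2}$, then*

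$$\Delta\big(\{\mu_{n,m}^{(\theta,r)}\},\mathcal E_m\big)\le C\big(\sigma_r^2+\sigma_r/\sqrt m+\sqrt{m\eta}\big).$$

*Proof.* We use the entropy argument of Csiszár (1984). By Chebyshev's inequality, the window has probability at least $3/4$ under $(p_{\theta,r}^*)^{\otimes n}$. The conditioned ensemble therefore has density at most $\frac43e^{2n\eta\|\lambda_r(\theta)\|}$ relative to this product. Superadditivity of relative entropy gives

$$\lfloor n/m\rfloor\,D_{\mathrm{KL}}\big(\mu_{n,m}^{(\theta,r)}\,\|\,(p_{\theta,r}^*)^{\otimes m}\big)\le Cn\eta.$$

Now apply Pinsker's inequality and Theorem 4. ∎

## 5 Partition Size

When the moment vector has a density of bounded variation, a regular grid avoids the second term of Theorem 1.

**Theorem 5 (One chart for every sample size).** *Let Assumption 1 hold with $\mathcal V=\mathbb R^d$. Suppose that $h(X)$ has under $Q$ a Lebesgue density of bounded variation on $\mathbb R^d$. Then for all $n$ and $k$,*

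$$ck^{-2/d}\le\inf_{\Pi_r:\,k_r\le k}\Delta(\mathcal E_n,\mathcal E_{n,r})\le Ck^{-2/d}.$$

*The inverse image under $h$ of a cubic grid attains the upper bound for all $n$ simultaneously.*

The proof (§A6) adapts Carter's interpolating kernel to a single observation, and then uses Theorem 3 in place of tensorization. The exponent is that of quadratic quantization (Graf and Luschgy, 2000). Accuracy $\delta$ thus requires order $\delta^{-d/2}$ cells, whatever the sample size and the dimension of $\mathcal X$.

**Remark 3 (Sheppard's correction).** In the setting of Theorem 5 with $d=1$, intervals of width $w$ give $E_\theta\operatorname{Var}_\theta(h\mid Z)=w^2/12+O(w^3)$, by (A8) applied to the tilted density. If $w\to0$ and $nw^2\to\infty$, Theorem 2 yields

$$\Delta(\mathcal E_n,\mathcal E_{n,r})\sim\frac{w^2}{12\sqrt{2\pi e}\,\min_\theta\operatorname{Var}_\theta h}.$$

## 6 Discussion

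Fisher information describes local estimation in large samples. For projected families, its loss also controls the worst effect of a chart over all bounded decision problems, at every sample size. The reconstruction must be allowed to alter some labels, since the kernels here work by spending a few observations to correct the hidden ones.

Closeness of experiments means that every procedure in one has a counterpart in the other. It does not mean that an unmodified procedure has the same risk in both. In particular, Theorem 4 does not remove the fixed-chart bias of the induced likelihood estimator.

We have treated a fixed bounded moment map and a compact parameter set. Lemma 2 and Theorem 3 do not use the exponential form, but unbounded scores would require further tail estimates. We have also not determined the leading constant when $n\varepsilon_r$ stays bounded, where Proposition 1 shows that the fine structure of $Q$ can matter.

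# Appendix

## Notation

| Symbol | Meaning |
|---|---|
| $W_{\theta,r}$, $\varepsilon=\varepsilon_r$ | information lost per observation, and its largest trace |
| $\gamma_\theta$, $\Gamma_r$ | Gaussian norm of §3.2, and $\max_\theta\gamma_\theta(W_{\theta,r})$ |
| $G_\theta=G_\theta^z$ | law of the hidden observations given labels $z$ |
| $G_\theta[u]$ | integral of $u$ under $G_\theta$ |
| $V$ | $\sum_iv(z_i)$ |
| $R_t$ | $\sum_i\bar h(X_i)$, centred under $G_t$ |
| $S_t$ | hidden score $\dot\lambda(t)^\top R_t$ |

## A1 Proof of Lemma 1 (Hidden Observations)

With $\beta=\lambda(\theta)-\lambda(t)\in\mathcal V$,

$$\frac{dG_\theta}{dG_t}=\exp\{\beta^\top R_t-\log G_t[e^{\beta^\top R_t}]\}.\tag{A1}$$

Under any bounded tilt, the absolute central moments of $\bar h$ on $A_j$ of orders two to four are at most $Cv(j)$. Thus the conditional covariance of $\bar h$ on $A_j$ is $Cv(j)$-Lipschitz in $\theta$, and

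$$G_t[\|R_t\|^2]\le CV,\qquad G_t[\|R_t\|^4]\le C(V+V^2),\qquad\|G_\theta[R_t]\|\le CV\|\theta-t\|.\tag{A2}$$

Differentiating (A1) gives

$$\nabla^2g_t/g_t=S_tS_t^\top-G_t[S_tS_t^\top]+\ddot\lambda(t)\cdot R_t.$$

Together with (A2), this proves the first assertion.

Both $\{P_\theta^*\}$ and $\{p_{\theta,r}\}$ are smooth with uniform bounds, since the densities of the second are cell averages of those of the first. Strong convexity of $\psi$ on compact sets gives $\beta^\top(E_\theta\bar h-E_t\bar h)\ge c\|\beta\|^2$. Hence $H=\bar h$ makes the ambient family regular.

On the chart take $H=E_Q(\bar h\mid Z)$. By (1) and the Cauchy–Schwarz inequality, the gradient of $E_\theta(\bar h-H)$ is $O(\sqrt\varepsilon)$. Regularity follows for small $\varepsilon$. ∎

## A2 Proof of Theorem 1 (Lower Bound)

Assume $\varepsilon>0$, and consider the seminorm $|\beta|_r^2=E_Q\operatorname{Var}_Q(\beta^\top h\mid Z)$. Fix a basis of $\mathcal V$ consisting of differences $\lambda(\theta)-\lambda(\theta')$. By (1), one of them has seminorm at least $c\sqrt\varepsilon$. Divide the corresponding segment of $\Theta$ into $\lceil\sqrt n\rceil$ equal parts. By the triangle inequality, one part has endpoints $\theta_0,\theta_1$ with

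$$\|\theta_1-\theta_0\|\le C/\sqrt n,\qquad|\lambda(\theta_1)-\lambda(\theta_0)|_r^2\ge c\varepsilon/n.$$

Put equal prior mass on these points, and estimate the indicator of $\theta_1$ under squared loss. Let $l=\log(dP_{\theta_1}^*/dP_{\theta_0}^*)$. The ambient posterior probability is $x=\mathsf L(\sum_il(X_i))$, where $\mathsf L$ is the logistic function. Comparing Bayes risks,

$$\Delta(\mathcal E_n,\mathcal E_{n,r})\ge E\{x-E(x\mid Z_{1:n})\}^2\ge\tfrac12E_{\theta_0}\operatorname{Var}_{\theta_0}(x\mid Z_{1:n}).$$

Work from now on under $\theta_0$. We have $|l|\le C/\sqrt n$ and $|El|\le C/n$, so $\sum_{j\ne i}l(X_j)$ has bounded second moment. Therefore $E(x\mid X_i)=F(l(X_i))$ for a function $F$ with $F'\ge c$ on an interval containing the range of $l$. For $e_i=l(X_i)-E\{l(X_i)\mid Z_i\}$, it follows that

$$E(xe_i)=E\operatorname{Cov}\{F(l(X_i)),l(X_i)\mid Z_i\}\ge c\,Ee_i^2.$$

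The $e_i$ are orthogonal to each other and to all functions of the labels. Bessel's inequality gives

$$E\operatorname{Var}(x\mid Z_{1:n})\ge c^2n\,Ee_1^2\ge c'\varepsilon.\qquad∎$$

## A3 Proof of Proposition 1 (Necessity of the Second Term)

Let $Q$ be the law of independent fair signs $x_1,x_2,\dots$, and put $h(x)=\sum_ia_ix_i$. The $a_i$ are strictly decreasing powers of two, with $a_1=1/2$. Take $\Theta=[0,1]$ and $\alpha=\psi'$, so that $\lambda(\theta)=\theta$. Let $\Pi_r$ record the first $r$ signs. The signs remain independent under every tilt, and

$$\varepsilon_r=\sum_{i>r}a_i^2\in[a_{r+1}^2,2a_{r+1}^2].$$

Test $0$ against $n^{-1/2}$. The likelihood ratio of the labels is a function of $Y=\sum_{j\le n}h_r(Z_j)\in a_r\mathbb Z$. Under $Q$, this variable is centred with variance at most $n$. By Chebyshev's inequality it has an atom $y$ with $|y|\le2\sqrt n$ and mass at least $ca_r/\sqrt n$.

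The likelihood ratio at $y$ lies in $[e^{-5/2},e^2]$. We can therefore choose a prior, with both masses bounded below, whose posterior at $y$ is $(1/2,1/2)$.

The hidden signs are independent of the labels. Let $T$ be the total variation distance between their two laws. Revealing them multiplies the contribution of $\{Y=y\}$ to the Bayes error by $1-T$, and increases no other contribution. Hence $\Delta\ge ca_rT/\sqrt n$.

Let $R$ be the sum of the $(r+1)$th signs over the sample, and put $b=a_{r+1}/\sqrt n$. Then

$$2T\ge\frac{E_Q\{\operatorname{sgn}(R)e^{bR}\}}{\cosh^nb}\ge e^{-1/2}\,b\,E_Q|R|\ge ca_{r+1}.$$

Thus $\Delta\ge c_1a_r\sqrt{\varepsilon_r/n}$ with an absolute constant $c_1$. Choose $a_{r+1}$ recursively so that $\varrho\le c_1a_r$ on $(0,2a_{r+1}^2]$. ∎

## A4 Proof of Theorem 2 (Upper Bound)

Fix $\kappa\in(0,1/4)$ and $\tau\ge1$. In this section $C$ does not depend on $\kappa$ or $\tau$. The $o(\cdot)$ terms are taken with both fixed, and are uniform in $\theta$ and in the block.

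Put $b=\lfloor\tau/\varepsilon\rfloor$, so that $b\to\infty$ and $b=o(n)$. Form $B=\lfloor(1-\kappa)n/b\rfloor$ blocks of $b$ observations. The remaining observations, at least $\kappa n$ in number, form a pilot sample. We reconstruct one block at a time and the pilot last, and add the deficiencies.

*Step 1: setting for one block.* Let $z$ be the labels of the current block. The other blocks form a reservoir of $m=(B-1)b$ independent observations, some complete and some known only by label. Compute $t$ from the pilot labels as in (2). Condition on the pilot and on $z$, and write

$$\vartheta=\theta-t,\qquad S=S_t,\qquad J=G_t[SS^\top].$$

For each reservoir index $i$, put

$$\phi_i=(I_t-W_{t,r})^{-1}\nabla\log p_{t,r}(Z_i).$$

These vectors are independent and identically distributed, with norm at most a constant $K\ge1$. Their mean $\xi$ and covariance satisfy

$$\|\xi-\vartheta\|\le C\|\vartheta\|^2,\qquad\|\operatorname{Cov}_\theta\phi_i-I_\theta^{-1}\|\le C(\varepsilon+\|\vartheta\|).\tag{A3}$$

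Let $y\sim G_t$ be a proposed block. We classify error terms by their expected absolute value given $(t,z,y)$:

- a term is *small* if this is at most $C(\|\vartheta\|^2+n^{-1})(\|R_t\|+\sqrt V)$;
- it is *negligible* if this is at most $C(\|\vartheta\|^3+n^{-3/2})e^{C(V+\|R_t\|)}$.

By (1), (2) and (A2), a small term has expectation at most $C\sqrt\tau/(\kappa n)$.

A negligible term has expectation $o(1/n)$. Indeed, $R_t$ is a sum of bounded independent centred vectors of total variance at most $CV$, so $G_t[e^{C\|R_t\|}]\le C'e^{C'V}$. Moreover $V$ is independent of $t$ and is a sum of bounded independent nonnegative variables with total mean at most $C\tau$. Its exponential moments are therefore bounded for fixed $\tau$.

Expand (A1) to second order in $\beta$, and use $\|\beta-\dot\lambda(t)\xi\|\le C\|\vartheta\|^2$. This gives

$$\frac{dG_\theta}{dG_t}=1+\xi^\top S+\tfrac12\{(\xi^\top S)^2-\xi^\top J\xi\}+\text{small}+\text{negligible}.\tag{A4}$$

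*Step 2: a signed kernel.* Draw $y\sim G_t$ and set $\ell=\max\{1,\lceil K\|S(y)\|\rceil\}$, so that $\ell\le Cb=o(n)$. Choose distinct reservoir indices $i_0,\dots,i_\ell$ uniformly, and delete these observations.

Let $\bar\phi$ be the average of the retained $\phi_j$. Let $U$ be the average of $\phi_j^\top J\phi_{j'}$ over distinct retained pairs. Output $y$, the deleted indices and the retained observations, with weight

$$\mathsf w=\prod_{a=1}^\ell\Big(1+\frac{S^\top\phi_{i_a}}{\ell}\Big)\cdot\Big(1-\phi_{i_0}^\top J\bar\phi+\tfrac12U\Big).$$

This defines a signed kernel $\mathsf M$ that does not depend on $\theta$. The target for its output is the law of the same construction with $y\sim G_\theta$ and no weight.

Let $U^\circ$ be defined as $U$, with $\phi_j-\xi$ in place of $\phi_j$. Then $U=U^\circ+2\xi^\top J\bar\phi-\xi^\top J\xi$. Integrate out the deleted observations. Relative to the unweighted construction with $y\sim G_t$, the output has density exactly

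$$\Big(1+\frac{\xi^\top S}{\ell}\Big)^\ell\Big(1-\tfrac12\xi^\top J\xi+\tfrac12U^\circ\Big).\tag{A5}$$

Up to a negligible term, the first factor is $1+\xi^\top S+\frac12(1-1/\ell)(\xi^\top S)^2$. The term $(\xi^\top S)^2/\ell$ is small. Also $E(|U^\circ|\mid t,z,y)\le C\|J\|/n$. Hence (A5) minus (A4) equals $\frac12U^\circ$, up to small and negligible terms. The leading error in total variation is therefore $\frac14E|U^\circ|$.

Put $m'=m-\ell-1$ and $\zeta'=m'^{-1/2}\sum_j(\phi_j-\xi)$, summing over retained indices. Then

$$(m'-1)U^\circ=\zeta'^\top J\zeta'-\frac1{m'}\sum_j(\phi_j-\xi)^\top J(\phi_j-\xi).$$

The summands are uniformly bounded, so the central limit theorem, with convergence of second moments, and the law of large numbers apply uniformly. By (A3),

$$\tfrac14E(|U^\circ|\mid t,z,y)\le m^{-1}\big[\gamma_\theta(J)+\|J\|\{o(1)+C\|\vartheta\|\}\big].$$

Given $t$, the matrix $J$ is a sum of $b$ independent matrices of norm at most $Cv(z_i)$. Its variance is at most $C\tau$, and by §A1 its mean is within $C\tau\|\vartheta\|$ of $bW_{\theta,r}$. Since $\gamma_\theta$ is a norm, the error of the signed kernel is at most

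$$\frac{b\,\Gamma_r}{m}+\frac{C\sqrt\tau}{\kappa n}+o(1/n).\tag{A6}$$

*Step 3: conversion to a Markov kernel.* Replace $\mathsf M$ by its normalized positive part, or by any probability measure if that part vanishes. At each input the $L^1$ change is at most $2\mathsf M^-1+|\mathsf M1-1|$, where $\mathsf M1$ is the total mass and $\mathsf M^-1$ the negative mass.

The product in $\mathsf w$ is nonnegative by the choice of $\ell$. Given $y$ and the indices, it is independent of the second factor and has mean at most $e^{K\|S\|}$. Since $(1+x)^-\le|x|^3$, the negative part of the second factor is at most $C\|J\|^3(\|\bar\phi\|+1/m)^3$. Thus $\mathsf w^-$ is negligible.

For the total mass, let $\mathsf U_a$ be the average of $\phi_{j_1}\otimes\dots\otimes\phi_{j_a}$ over distinct reservoir indices, with $\mathsf U_0=1$. The average of $\mathsf w$ over the deleted indices is

$$\sum_{a=0}^\ell\binom\ell a\ell^{-a}\Big\{\langle\mathsf U_a,S^{\otimes a}\rangle-\tfrac12\langle\mathsf U_{a+2},S^{\otimes a}\otimes J\rangle\Big\}.\tag{A7}$$

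Two independent uniform $a$-tuples share exactly $s$ indices with probability at most $\binom as(a/m)^s$. In the expected inner product of the corresponding tensors, each unshared $\phi_j$ may be replaced by $\xi$. Consequently

$$E\|\mathsf U_a\|^2\le(\|\xi\|^2+K^2a/m)^a.$$

In particular, $E\|\mathsf U_a\|\le C^a(\|\xi\|^2+1/m)^{3/2}$ for $3\le a\le m$. Since $\binom\ell a\ell^{-a}\le1/a!$, the terms of (A7) with tensor order at least three have a negligible sum.

Integrate the remaining terms over $y\sim G_t$. The linear term vanishes. The quadratic terms combine to

$$\tfrac12\big\langle\mathsf U_2,\,G_t[(1-1/\ell)SS^\top]-J\big\rangle=-\tfrac12\big\langle\mathsf U_2,\,G_t[SS^\top/\ell]\big\rangle,$$

which is small. Thus (A6) also holds for the Markov kernel.

*Step 4: restoration and assembly.* Under the target law, condition on the pilot, on $y$ and on the deleted indices. The retained observations are independent with their true laws. For large $n$, at least $n/4$ of them are of the same kind, either all complete or all labels.

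Using these as the sample, Lemma 2 restores the $\ell+1$ deleted observations at cost $C(\ell+1)/n$. By (A2), the expected cost is at most $C\sqrt\tau/n+o(1/n)$. We then forget the deleted indices. Hence (A6) bounds the deficiency for one block.

After all blocks are reconstructed, Lemma 2 reconstructs the pilot at cost $C(\kappa\varepsilon+\sqrt{\varepsilon/n})$. We have $Bb/m\to1$, $B\le2n\varepsilon/\tau$ and $\sqrt{\varepsilon/n}=o(\varepsilon)$. Summing,

$$\Delta(\mathcal E_n,\mathcal E_{n,r})\le\Gamma_r+C\varepsilon\Big(\frac1{\kappa\sqrt\tau}+\kappa\Big)+o(\varepsilon).$$

Divide by $\Gamma_r\asymp\varepsilon$ and take the upper limit. Then let $\tau\to\infty$, and finally $\kappa\to0$. ∎

## A5 Proof of Theorem 2 (Lower Bound)

By §A1, the functions $\theta\mapsto W_{\theta,r}/\varepsilon$ are uniformly bounded and Lipschitz. Passing to a subsequence, we may assume that they converge uniformly. Fix an interior point $\theta_0$, and let $W$ be the limit there. It suffices to prove

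$$\liminf\Delta(\mathcal E_n,\mathcal E_{n,r})/\varepsilon\ge\gamma_{\theta_0}(W).$$

Keeping the numbers $\varepsilon$ fixed, change coordinates linearly so that $I_{\theta_0}=\mathrm{Id}$.

A *smooth problem* consists of a prior on finitely many points $u_a$ and a $C^3$ function $\Psi$ on the probability simplex that is a supremum of linear forms with coefficients in $[0,1]$. The value of an experiment is $E\Psi(\text{posterior})$. This is an optimal expected utility, so two values differ by at most the Le Cam distance. Let $\Phi(A)$ be the value of the Gaussian shift $\mathcal N_A=\{N(u,A^{-1})\}$. It is continuously differentiable in the positive definite matrix $A$.

*Step 1: the gain from hidden observations.* Fix a smooth problem and put $\theta_a=\theta_0+u_a/\sqrt n$. Constants in this step may depend on the problem. Let $x$ and $x'$ be the posteriors given the labels and given the complete sample. Write $R=R_{\theta_0}$ and $S=S_{\theta_0}$, formed from all $n$ observations.

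By (A1), $x'_a$ is proportional to $x_a\exp\{u_a^\top S/\sqrt n+O((\|R\|+V)/n)\}$. The map from log-weights to normalized weights has bounded derivatives. Hence $\|x'-x\|\le C(\|R\|/\sqrt n+V/n)$, and

$$x'-x=\frac{D(x)S}{\sqrt n}+O\Big(\frac{\|R\|^2+\|R\|+V}{n}\Big),$$

where $D(x)$ has rows $x_a(u_a-\sum_{a'}x_{a'}u_{a'})^\top$.

Since $n\varepsilon\to\infty$, (1) and (A2) give $EV^2+E\|R\|^4=O((n\varepsilon)^2)$ under each $\theta_a$. The last remainder is therefore $O(\varepsilon)$ in $L^2$, and $E\|x'-x\|^3=O(\varepsilon^{3/2})$. As $E(x'\mid Z_{1:n})=x$, Taylor's theorem yields

$$E\Psi(x')-E\Psi(x)=\frac1{2n}E\{S^\top D(x)^\top\nabla^2\Psi(x)D(x)S\}+O(\varepsilon^{3/2}).$$

Under each $\theta_a$, we have $E(SS^\top\mid Z_{1:n})/(n\varepsilon)\to W$ in $L^1$. Indeed, the conditional covariance has mean $n\varepsilon\{W+o(1)\}$ and variance $O(n\varepsilon)$, while the squared conditional mean is $O(V^2/n)$.

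By the central limit theorem, $x'$ converges in law to the posterior $x^\infty$ in $\mathcal N_{\mathrm{Id}}$, and so does $x$. It follows that

$$E\Psi(x')-E\Psi(x)=\varepsilon\operatorname{tr}(\Xi W)+o(\varepsilon),\qquad\Xi=\tfrac12E\{D(x^\infty)^\top\nabla^2\Psi(x^\infty)D(x^\infty)\}.$$

The same Taylor expansion applies when $\mathcal N_{\mathrm{Id}}$ is supplemented by an independent Gaussian observation with small information matrix. It identifies $\Xi$ as $\nabla\Phi(\mathrm{Id})$.

*Step 2: choice of problem.* We use two classical facts.

1. The deficiency between the translation experiments generated by absolutely continuous laws $\nu_1$ and $\nu_0$ is $\inf_\nu\operatorname{TV}(\nu_1*\nu,\nu_0)$ (Torgersen, 1972).
2. Deficiency is the supremum of Bayes risk differences over finitely supported priors, finite action spaces and losses in $[0,1]$ (Torgersen, 1991, Chapter 6).

For small $s>0$, take $\nu_0=N(0,\mathrm{Id})$ and $\nu_1=N(0,(\mathrm{Id}-sW)^{-1})$. The set on which $\nu_0$ has the larger density is symmetric and convex. By Anderson's (1955) inequality, convolution cannot increase its probability under $\nu_1$. Therefore

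$$\delta(\mathcal N_{\mathrm{Id}-sW},\mathcal N_{\mathrm{Id}})=\operatorname{TV}(\nu_1,\nu_0)=s\,\gamma_{\theta_0}(W)+O(s^2).$$

A problem with $L$ actions and utility vectors $b_j$ has $\Psi(x)=\max_jb_j^\top x$. As $\beta\to\infty$, this is the uniform limit of

$$\frac{\log\sum_j\exp(\beta\,b_j^\top x)}{\beta+\log L}.$$

By the variational formula for the logarithm of a sum, each of these functions defines a smooth problem. Some smooth problem thus satisfies $\Phi(\mathrm{Id})-\Phi(\mathrm{Id}-sW)\ge s\,\gamma_{\theta_0}(W)-Cs^2$. The mean value theorem gives $A=\mathrm{Id}-s'W$, with $0<s'<s$, such that

$$\operatorname{tr}\{\nabla\Phi(A)W\}\ge\gamma_{\theta_0}(W)-Cs.$$

Total variation between Gaussian laws is locally Lipschitz in the covariance, so $\|\nabla\Phi(A)\|\le C$ uniformly over smooth problems. Replace each $u_a$ by $A^{1/2}u_a$. The new problem has

$$\Xi=A^{1/2}\nabla\Phi(A)A^{1/2}=\nabla\Phi(A)+O(s).$$

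Step 1 now gives $\liminf\Delta/\varepsilon\ge\gamma_{\theta_0}(W)-Cs$. Let $s\to0$. ∎

## A6 Proof of Theorem 5 (One Chart for Every Sample Size)

Let $X\sim Q$, and let $f$ be the density of $Y=h(X)$. By absolute continuity, any $k$ balls of radius $ck^{-1/d}$ carry at most half the mass of $Y$, if $c$ is small. Hence every chart with at most $k$ cells has $\varepsilon_r\asymp\sigma_r^2\ge c'k^{-2/d}$, and Theorem 1 gives the lower bound.

For the upper bound, take cubes of side $w\le1$ with centres $c_j$, and absorb null cells into other cells. The chart has $O(w^{-d})$ cells, so it suffices to prove $\Delta\le Cw^2$. For any cubic grid of side $w$, the Poincaré inequality for functions of bounded variation gives

$$\sum_{\text{cubes }A}\int_A|f-\bar f_A|\le Cw,\tag{A8}$$

where $\bar f_A$ is the average of $f$ over $A$. In particular, $E\|h_r(Z)-c_Z\|\le Cw^2$.

Consider the dual grid, whose vertices are the $c_j$. Given $X$, choose a vertex $Z'$ of the dual cube containing $Y$, using the multilinear interpolation weights. Then $E(c_{Z'}\mid X)=Y$.

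If $f$ were constant on a dual cube, both $Z$ and $Z'$ would be uniform on its vertices, given that $Y$ lies in that cube. By (A8), the total variation distance between their conditional laws, averaged over dual cubes, is at most $Cw$. A maximal coupling within each dual cube therefore gives a vertex $Z''$ with law $q_r$ and $\Pr(Z''\ne Z')\le Cw$. Consequently

$$\|h_r(Z'')-Y\|\le Cw,\qquad E\big\|E\{h_r(Z'')\mid X\}-Y\big\|\le Cw^2.$$

Map each label $j$ to the law of $X$ given $Z''=j$. The image of $p_{\theta,r}$ has $Q$-density $E\{p_{\theta,r}(Z'')/q_{r,Z''}\mid X\}$, and these images form a smooth family with uniform bounds. By (5) and a Taylor expansion about $Y$, this density differs from $dP_\theta^*/dQ$ in $C^2(\Theta)$ by at most

$$\rho(X)=C\big(w^2+\|E\{h_r(Z'')\mid X\}-Y\|\big).$$

Since $E\rho\le Cw^2$, applying this kernel to every label and then using Theorem 3 gives $\sup_n\Delta(\mathcal E_n,\mathcal E_{n,r})\le Cw^2$. ∎

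## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30, 708–730.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 146–158.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 768–793.

Fisher, R. A. (1922). On the mathematical foundations of theoretical statistics. *Philos. Trans. Roy. Soc. A* 222, 309–368.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

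Helgeland, J. (1982). Additional observations and statistical information in the case of 1-parameter exponential distributions. *Z. Wahrsch. Verw. Gebiete* 59, 77–100.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2, 630–649.

Lindley, D. V. (1950). Grouping corrections and maximum likelihood equations. *Proc. Cambridge Philos. Soc.* 46, 106–110.

Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14, 665–678.

Mariucci, E. (2015). Asymptotic equivalence for density estimation and Gaussian white noise: an extension. arXiv:1503.05019.

Müller, D. W. (1979). Asymptotically multinomial experiments and the extension of a theorem of Wald. *Z. Wahrsch. Verw. Gebiete* 50, 179–204.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

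Polson, N. G. and Zantedeschi, D. (2025). Bayesian prediction under moment conditioning. arXiv:2510.20742.

Torgersen, E. (1972). Comparison of translation experiments. *Ann. Math. Statist.* 43, 1383–1399.

Torgersen, E. (1991). *Comparison of Statistical Experiments.* Cambridge University Press.
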